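\documentclass[envcountsect]{svjour3}
\usepackage{amsmath,amssymb,enumerate,cite}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\smartqed
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Determination of a nonsmooth vector optimization problem by its approximate Pareto solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Determination by approximate Pareto solutions}
\institute{}
\maketitle

\begin{abstract}
We ask whether the approximate quasi Pareto solutions of a vector optimization problem determine its objective. For convex or generalized convex problems in a uniformly convex Banach space, we prove that the sets of these solutions, together with the values of the objective on any one of them, determine the objective on the whole feasible set. For Lipschitz objectives on bounded sets the determination is stable, and this stability characterizes uniform convexity. No geometric condition of this kind is needed for a single objective. A planar example shows that the values on the exact weakly Pareto set are not enough in general. Applications are given to polyhedral problems and to smooth problems in Hilbert spaces.
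\end{abstract}

\section{Introduction}\label{sec1}

We consider vector optimization problems of the form
\begin{equation}\label{VP}\tag{VP}
\text{\rm Min}_{\,\R^m_+}\,f(x):=(f_1(x),\ldots,f_m(x))\quad\text{s.t.}\quad x\in C,
\end{equation}
where $C$ is a nonempty closed subset of a real Banach space $X$ and the functions $f_i\colon X\to\R$, $i\in I:=\{1,\ldots,m\}$, are locally Lipschitz. The set $C$ may be described by infinitely many constraints, but its description will play no role.

Son, Tuyen and Wen \cite{STW} studied, for a fixed tolerance $\xi\in\R^m_+$, the set $Q_f(\xi)$ of $\xi$-quasi-weakly Pareto solutions of \eqref{VP}. They showed that it is nonempty for $\xi>0$ under a mild boundedness assumption, derived necessary conditions of Karush--Kuhn--Tucker type, and proved these conditions sufficient under generalized convexity; see also \cite{CK,HTT}. We are concerned with the inverse question: \emph{do the sets $Q_f(\xi)$, $\xi>0$, determine $f$?} Some values of $f$ must be prescribed, since every point is a solution for both $(x,-x)$ and $(2x,-2x)$. Exact solutions may fail to exist, so it is natural to prescribe $f$ on one set $Q_f(\xi^0)$, where $\xi^0>0$ is as small as we wish.

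For $m=1$, the sets $Q_f(\xi)$ are the sublevel sets of the global slope of $f$, and the question has a well developed answer. Convex functions bounded from below on a Hilbert space are determined by their slopes up to a constant. This is due to Boulmezaoud, Cieutat and Daniilidis \cite{BCD} in the smooth case and to P\'erez-Aros, Salas and Vilches \cite{PSV} in general, and Daniilidis and Drusvyatskiy \cite{DD} gave a stability estimate. Thibault and Zagrodny \cite{TZ} obtained determination by the global slope in every complete metric space; see also \cite{DS,DLS,IZ}. We know of no such result for $m\geqq2$. The scalar theorems cannot be applied to the components of $f$, because the sets $Q_f(\xi)$ only record moves that decrease all the objectives at once.

We show that for several objectives the answer depends on the norm. If $X$ is uniformly convex, then a generalized convex objective is determined by the sets $Q_f(\xi)$ and its values on $Q_f(\xi^0)$ (Theorem \ref{exact}). A stable form of this statement holds if and only if $X$ is uniformly convex (Theorem \ref{stable}). In contrast to the scalar case, one cannot take $\xi^0=0$, even for convex problems on a triangle in a strictly convex plane (Theorem \ref{plane}). For polyhedral problems, $\xi^0=0$ is allowed exactly when the dual norm is G\^ateaux smooth. In particular, the finite-dimensional spaces in which determination holds are the strictly convex ones.

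Section \ref{sec2} collects definitions and tools. The three theorems are proved in Section \ref{sec3}. Section \ref{sec4} treats polyhedral problems and smooth problems in Hilbert spaces.

\section{Preliminaries}\label{sec2}

\subsection{Approximate Pareto solutions}

For $a,b\in\R^m$, the inequalities $a\leqq b$ and $a<b$ are understood componentwise. We write $e^1,\ldots,e^m$ for the unit vectors and $e:=(1,\ldots,1)$. Put $\Delta:=\{\lambda\in\R^m_+\mid\langle\lambda,e\rangle=1\}$ and $f_\lambda:=\sum_{i\in I}\lambda_if_i$ for $\lambda\in\Delta$.

\begin{definition}[{see \cite{Loridan,STW}}]{\rm
Let $\xi\in\R^m_+$. A point $x\in C$ is a {\em $\xi$-quasi-weakly Pareto solution} of \eqref{VP}, written $x\in Q_f(\xi)$, if no $y\in C$ satisfies
$$f(y)+\|y-x\|\xi<f(x).$$
}\end{definition}

\begin{remark}{\rm
The set $Q_f(0)=\bigcap_{\xi>0}Q_f(\xi)$ is the weakly Pareto set. The $\xi$-quasi Pareto solutions are defined by replacing $<$ with ``$\leqq$ and $\neq$''. A point lies in $Q_f(\xi)$ if and only if it is a $\xi'$-quasi Pareto solution for every $\xi'>\xi$. Hence two problems with the same quasi Pareto sets have the same sets $Q_f(\xi)$, and our determination results apply to either notion.
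}\end{remark}

\begin{definition}{\rm
Let $\varepsilon\geqq0$. Two objectives $f,h\colon X\to\R^m$ are {\em $\varepsilon$-close} on $C$ if
$$Q_f(\xi)\subset Q_h(\xi+\varepsilon e)\quad\text{and}\quad Q_h(\xi)\subset Q_f(\xi+\varepsilon e),\qquad\forall\xi>0.$$
}\end{definition}

\begin{lemma}[{see \cite{Ekeland}}]\label{ekeland}
Let $\varphi$ be continuous on a closed set $S\subset X$, let $x\in S$ and $c>0$. If $\varphi$ is bounded from below on $A:=\{y\in S\mid\varphi(y)+c\|y-x\|\leqq\varphi(x)\}$, then there is $x'\in A$ such that
$$\varphi(x')\leqq\varphi(y)+c\|y-x'\|,\qquad\forall y\in S.$$
\end{lemma}
This is Ekeland's principle on $A$, because a point of $S$ violating the last inequality would belong to $A$.

\begin{remark}\label{existence}{\rm
Suppose that $\max_{i\in I}f_i$ is bounded from below on $C$. This holds when $f(C)$ has a nonempty bounded section, as in \cite[Proposition 2.2]{STW}, and when $Q_f(0)\neq\emptyset$. Lemma \ref{ekeland}, applied to $\max_if_i$ with $c=\min_i\xi_i$, then gives $Q_f(\xi)\neq\emptyset$ for every $\xi>0$.
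}\end{remark}

\subsection{Tangents, subdifferentials and convexity}

We denote by $B_X$ the closed unit ball and by $B(x,r)$ the closed ball with center $x$ and radius $r$. The symbols $f_i^\circ(x;d)$, $\partial f_i(x)$ and $T(x;C)$ stand for the Clarke directional derivative, subdifferential and tangent cone, and $f^\circ:=(f_1^\circ,\ldots,f_m^\circ)$. We call $f$ {\em $L$-Lipschitz} on a set if all its components are. The following facts can be found in \cite[Chapter 2]{Clarke}. The function $f_i^\circ(x;\cdot)$ is the support function of the convex set $\partial f_i(x)$, and it is $L$-Lipschitz if $f_i$ is $L$-Lipschitz around $x$. The cone $T(x;C)$ is closed and convex. For each $d\in T(x;C)$ there are $t_k\downarrow0$ and $d_k\to d$ such that
\begin{equation}\label{tangent}
y_k:=x+t_kd_k\in C,\qquad\limsup_{k\to\infty}\frac{f_i(y_k)-f_i(x)}{t_k}\leqq f_i^\circ(x;d),\quad i\in I.
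\end{equation}

The next notion is that of \cite[Definition 3.1]{STW}, imposed at every feasible point, with $C$ as the only constraint.

\begin{definition}{\rm
The mapping $f$ is {\em generalized convex} on $C$ if, for all $x,y\in C$ and $z_i^*\in\partial f_i(x)$, $i\in I$, there is $\nu\in T(x;C)$ such that
$$\|\nu\|\leqq\|y-x\|\quad\text{and}\quad f_i(y)-f_i(x)\geqq\langle z_i^*,\nu\rangle,\quad i\in I.$$
}\end{definition}
If $C$ and all $f_i$ are convex, one can take $\nu=y-x$.

\begin{lemma}[{see \cite{Fan}}]\label{minimax}
Let $A\subset X$ be nonempty, convex and weakly compact, and let $Z$ be a nonempty convex set. If $\Psi\colon A\times Z\to\R$ is convex and continuous in the first variable and concave in the second, then $\min_A\sup_Z\Psi=\sup_Z\min_A\Psi$.
\end{lemma}

A space is {\em strictly convex} if its unit sphere contains no segment. It is {\em uniformly convex} if, for each $L\geqq1$, there is $\delta=\delta(L)\in(0,1]$ such that
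\begin{equation}\label{uc}
u,v\in B_X,\quad\|u+v\|\geqq2-2\delta\quad\Longrightarrow\quad\|u-v\|\leqq\frac1{4L}.
\end{equation}
Uniformly convex Banach spaces are reflexive. In finite dimensions, uniform convexity, strict convexity and smoothness of the dual norm are equivalent; see \cite[Chapter 5]{Megginson}.

\section{Determination results}\label{sec3}

In Lemmas \ref{basic}--\ref{step}, the space $X$ is uniformly convex and $f,h$ are generalized convex on $C$. For $x\in C$ and $\lambda\in\Delta$, put
\begin{gather*}
K_f(x):=\{\eta\in\R^m\mid f^\circ(x;d)\leqq-\eta\ \text{ for some }d\in T(x;C)\cap B_X\},\\
\sigma_f(x,\lambda):=\max_{\eta\in K_f(x)}\langle\lambda,\eta\rangle,\qquad s_f(x):=\max\{t\mid te\in K_f(x)\}.
\end{gather*}
The set $K_f(x)$ is convex, contains $0$, and equals $K_f(x)-\R^m_+$. By the weak compactness of $T(x;C)\cap B_X$, it is closed and both maxima are attained. The function $\sigma_f(x,\cdot)$ is convex and continuous, with values in $[0,L]$ if $f$ is $L$-Lipschitz around $x$.

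Assertion (ii) below is a primal form of the optimality conditions in \cite{STW}. Assertion (iv) is the usual duality for multiobjective steepest descent; see \cite{FS}.

\begin{lemma}\label{basic}
Let $x\in C$, $\xi\in\R^m_+$ and $\lambda\in\Delta$.
\begin{enumerate}[\rm(i)]
\item $(f(x)-f(y))/\|x-y\|\in K_f(x)$ for every $y\in C\setminus\{x\}$.
\item $x\notin Q_f(\xi)$ if and only if $\xi<\eta$ for some $\eta\in K_f(x)$. In this case there are points $y\in C$ arbitrarily near $x$ with $f(y)+\|y-x\|\xi<f(x)$. In particular, for $t\geqq0$, one has $x\in Q_f(te)$ if and only if $s_f(x)\leqq t$.
\item $\sigma_f(x,\lambda)$ is the global slope of $f_\lambda$ on $C$ at $x$, that is, the least $r\geqq0$ such that $f_\lambda(x)\leqq f_\lambda(y)+r\|y-x\|$ for all $y\in C$.
\item $s_f(x)=\min_{\mu\in\Delta}\sigma_f(x,\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply Lemma \ref{minimax} to $A:=T(x;C)\cap\|y-x\|B_X$, the convex set
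$$Z:=\Big\{\Big(\mu,\sum_{i\in I}\mu_iz_i^*\Big)\ \Big|\ \mu\in\Delta,\ z_i^*\in\partial f_i(x)\Big\},$$
and $\Psi(\nu,(\mu,z^*)):=\langle z^*,\nu\rangle-f_\mu(y)+f_\mu(x)$. Generalized convexity gives $\sup_Z\min_A\Psi\leqq0$. Hence some $\nu\in A$ satisfies $f^\circ(x;\nu)\leqq f(y)-f(x)$, which proves (i).

(ii), (iii) By (i), the condition in (ii) is necessary, and $r=\sigma_f(x,\lambda)$ satisfies the inequality in (iii). Conversely, let $\eta\in K_f(x)$, choose a corresponding $d$, and take $y_k$ from \eqref{tangent}. If $\xi<\eta$, then $f(y_k)+\|y_k-x\|\xi<f(x)$ for large $k$. If $r\geqq0$ satisfies the inequality in (iii), then
$$\langle\lambda,\eta\rangle\leqq\liminf_{k\to\infty}\frac{f_\lambda(x)-f_\lambda(y_k)}{t_k}\leqq r\|d\|\leqq r.$$

(iv) Apply Lemma \ref{minimax} to $\langle\mu,f^\circ(x;d)\rangle$ on $(T(x;C)\cap B_X)\times\Delta$. \qed
\end{proof}

Thus the sets $Q_f(\xi)$ describe only the positive part of $K_f(x)$. We now find weights $\lambda$ for which this part determines $\sigma_f(x,\lambda)$. Fix $L\geqq1$ and let $\delta$ be as in \eqref{uc}.

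\begin{definition}{\rm
Let $f$ be $L$-Lipschitz around $x\in C$. A weight $\lambda\in\Delta$ is {\em admissible for $f$ at $x$} if
$$\lambda>0,\qquad s_f(x)\geqq1,\qquad\sigma_f(x,\lambda)\leqq s_f(x)+\delta.$$
For $\lambda>0$ we put $\rho(\lambda):=\min\{\delta,\lambda_1/4,\ldots,\lambda_m/4\}$.
}\end{definition}

\begin{lemma}\label{visible}
If $\lambda$ is admissible for $f$ at $x$, then every $\eta\in K_f(x)$ with $\langle\lambda,\eta\rangle\geqq\sigma_f(x,\lambda)-\rho(\lambda)$ satisfies $\eta\geqq\frac12e$.
\end{lemma}
\begin{proof}
Put $\sigma:=\sigma_f(x,\lambda)\geqq1$. Choose $d,\bar d\in T(x;C)\cap B_X$ with
$$\zeta:=-f^\circ(x;d)\geqq\eta,\qquad-f^\circ(x;\bar d)\geqq s_f(x)e.$$
Since $d+\bar d\in T(x;C)$ and the functions $f_i^\circ(x;\cdot)$ are sublinear,
$$\sigma\|d+\bar d\|\geqq-\langle\lambda,f^\circ(x;d+\bar d)\rangle\geqq\langle\lambda,\eta\rangle+s_f(x)\geqq2\sigma-2\delta.$$
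By \eqref{uc}, $\|d-\bar d\|\leqq1/(4L)$. Hence $\zeta\geqq(s_f(x)-\frac14)e\geqq\frac34e$. As $\zeta\in K_f(x)$, we also have $\lambda_i(\zeta_i-\eta_i)\leqq\langle\lambda,\zeta-\eta\rangle\leqq\rho(\lambda)$ for each $i$. Thus $\eta_i\geqq\zeta_i-\frac14\geqq\frac12$. \qed
\end{proof}

\begin{lemma}\label{transfer}
Let $f,h$ be $\varepsilon$-close on $C$, with $0\leqq\varepsilon\leqq\frac1{16}$, and $L$-Lipschitz around $x\in C$. Then $|s_f(x)-s_h(x)|\leqq\varepsilon$. If $\lambda$ is admissible for $f$ at $x$, then
$$\sigma_h(x,\lambda)\leqq\sigma_f(x,\lambda)+16L\varepsilon.$$
\end{lemma}
\begin{proof}
The first assertion follows from Lemma \ref{basic}(ii). Next,
\begin{equation}\label{shift}
\eta\in K_f(x),\quad\eta>\varepsilon e\quad\Longrightarrow\quad\eta-\varepsilon e\in K_h(x).
\end{equation}
Indeed, if $0<\xi<\eta-\varepsilon e$, then $x\notin Q_f(\xi+\varepsilon e)$. So $x\notin Q_h(\xi)$ and $\xi\in K_h(x)$, and we let $\xi\to\eta-\varepsilon e$. The same implication holds with $f$ and $h$ exchanged.

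Choose $\eta\in K_f(x)$ and $\zeta\in K_h(x)$ attaining $\sigma_f(x,\lambda)$ and $\sigma_h(x,\lambda)$. Lemma \ref{visible} gives $\eta\geqq\frac12e$, and we may take $\zeta=-h^\circ(x;d)\geqq-Le$ with $d\in B_X$. Put $a:=1/(8L)$. By \eqref{shift} and convexity,
$$\omega:=(1-a)(\eta-\varepsilon e)+a\zeta\in K_h(x),\qquad\omega\geqq\Big(\frac78\cdot\frac7{16}-\frac18\Big)e>\varepsilon e.$$
Hence $\omega-\varepsilon e\in K_f(x)$. Pairing with $\lambda$, we obtain
$$(1-a)(\sigma_f(x,\lambda)-\varepsilon)+a\sigma_h(x,\lambda)-\varepsilon\leqq\sigma_f(x,\lambda),$$
and so $\sigma_h(x,\lambda)\leqq\sigma_f(x,\lambda)+2\varepsilon/a$. \qed
\end{proof}

\begin{lemma}\label{step}
Under the assumptions of Lemma \ref{transfer}, let $\lambda$ be admissible for $f$ at $x$, let $0<\rho\leqq\rho(\lambda)$, and let $\max_if_i$ be bounded from below on $C$. Then there is $y\in C$ such that
\begin{align}
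&\sigma_f(y,\lambda)\leqq\sigma_f(x,\lambda)-\rho,\label{st1}\\
&f(y)\leqq f(x)-\tfrac12\|y-x\|e,\label{st2}\\
&(h_\lambda-f_\lambda)(x)\leqq(h_\lambda-f_\lambda)(y)+(\rho+16L\varepsilon)\|y-x\|.\label{st3}
\end{align}
\end{lemma}
\begin{proof}
Put $c:=\sigma_f(x,\lambda)-\rho>0$ and $A:=\{y\in C\mid f_\lambda(y)+c\|y-x\|\leqq f_\lambda(x)\}$. By Lemmas \ref{basic}(i) and \ref{visible}, every $y\in A$ satisfies \eqref{st2}. Thus $A$ is bounded, and $f_\lambda$ is bounded from below on $A$ by Lemma \ref{basic}(iii). Lemmas \ref{ekeland} and \ref{basic}(iii) now give $y\in A$ satisfying \eqref{st1}. By Lemmas \ref{basic}(iii) and \ref{transfer},
$$h_\lambda(x)-h_\lambda(y)\leqq(c+\rho+16L\varepsilon)\|y-x\|.$$
Together with $y\in A$, this yields \eqref{st3}. \qed
\end{proof}

Our first theorem requires neither compactness nor the existence of exact solutions.

\begin{theorem}\label{exact}
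Let $X$ be uniformly convex. Let $f,h$ be generalized convex on $C$, with $\max_if_i$ and $\max_ih_i$ bounded from below on $C$. Assume that $Q_f(\xi)=Q_h(\xi)$ for all $\xi>0$, and that $f=h$ on $Q_f(\xi^0)$ for some $\xi^0>0$. Then $f=h$ on $C$.
\end{theorem}
\begin{proof}
Dividing $f_i$ and $h_i$ by $\xi_i^0$, we may assume that $\xi^0=e$. Put $s:=s_f=s_h$, $F:=\max_if_i$ and $H:=\max_ih_i$. Suppose that
$$W:=\{x\in C\mid f(x)\neq h(x)\}$$
is nonempty. This set is open in $C$, and $s>1$ on $W$.

We first localize the problem. By Lemma \ref{ekeland} applied to $\Phi:=\min\{F,H\}$, there is $\bar x\in\mathrm{cl}\,W$ such that $\Phi(\bar x)\leqq\Phi(y)+\frac14\|y-\bar x\|$ for all $y\in W$. Suppose that $\bar x\in W$ and, say, $\Phi(\bar x)=F(\bar x)$. Then Lemma \ref{basic}(ii) gives $y\in W$ with $F(y)+\|y-\bar x\|<F(\bar x)$, a contradiction. Hence $f(\bar x)=h(\bar x)$, and
\begin{equation}\label{local}
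F(\bar x)\leqq F(y)+\tfrac14\|y-\bar x\|,\quad H(\bar x)\leqq H(y)+\tfrac14\|y-\bar x\|,\qquad\forall y\in W.
\end{equation}
Choose $L\geqq1$ and $r>0$ such that $f,h$ are $L$-Lipschitz on $B(\bar x,2r)$, and let $\delta=\delta(L)$. Put
$$\tau:=\liminf_{y\to\bar x,\ y\in W}s(y)\in[1,L].$$
After decreasing $r$, we have $s>\tau-\delta/2$ on $W\cap B(\bar x,r)$. Thus a weight $\lambda>0$ is admissible for $f$ at $y\in W\cap B(\bar x,r)$ whenever $\sigma_f(y,\lambda)<\tau+\delta/2$. The same is true for $h$.

Take $x_0\in W$ with $\|x_0-\bar x\|\leqq r/(4L+2)$ and $s(x_0)<\tau+\delta/2$. By Lemma \ref{basic}(iv), the weights $\lambda>0$ with $\sigma_f(x_0,\lambda)<\tau+\delta/2$ form a nonempty open subset of $\Delta$. They span $\R^m$, so one of them satisfies $f_\lambda(x_0)\neq h_\lambda(x_0)$. Fix this $\lambda$. Lemma \ref{transfer} shows that also $\sigma_h(x_0,\lambda)<\tau+\delta/2$. The roles of $f$ and $h$ are now symmetric, and we may assume that $\gamma:=(h_\lambda-f_\lambda)(x_0)>0$. Choose $\rho\in(0,\rho(\lambda)]$ with
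$$2\rho\big(F(x_0)-\inf_CF\big)<\gamma.$$

We claim that Lemma \ref{step}, with $\varepsilon=0$, can be applied indefinitely, starting from $x_0$. Suppose that the points $x_0,\ldots,x_k$ obtained so far lie in $W\cap B(\bar x,r)$. By \eqref{st1}, $\lambda$ is admissible for $f$ at $x_k$, so the lemma gives a point $x_{k+1}$. Put $\ell:=\sum_{j=0}^k\|x_{j+1}-x_j\|$. From \eqref{st2} and \eqref{st3},
$$F(x_{k+1})\leqq F(x_0)-\ell/2,\qquad(h_\lambda-f_\lambda)(x_{k+1})\geqq\gamma-\rho\ell.$$
The first inequality gives $\rho\ell<\gamma$, and the second then gives $x_{k+1}\in W$. Therefore, by \eqref{local},
$$F(\bar x)-\tfrac14(\|x_0-\bar x\|+\ell)\leqq F(x_{k+1})\leqq F(\bar x)+L\|x_0-\bar x\|-\ell/2.$$
It follows that $\ell\leqq(4L+1)\|x_0-\bar x\|$, so $x_{k+1}\in B(\bar x,r)$. This proves the claim.

Now \eqref{st1} yields $0\leqq\sigma_f(x_k,\lambda)\leqq\sigma_f(x_0,\lambda)-k\rho$ for every $k$, which is impossible. \qed
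\end{proof}

\begin{remark}{\rm
Comparing two functions along a descent path of one of them is the standard method for $m=1$. It appears in \cite{PSV,DD}, where the path is a subgradient curve, and in discrete form in \cite{DS,DLS}. According to \cite{DLS}, it goes back to Baillon. The additional point here is Lemma \ref{visible}, which keeps the slope of a fixed scalarization $f_\lambda$ recoverable from the sets $Q_f(\xi)$ along the path.
}\end{remark}

For $m=1$, determination by the global slope needs no convexity \cite{TZ,DLS}. The following example shows that generalized convexity cannot be dropped when $m=2$.

\begin{example}{\rm
Let $X=\R$ and $C=[-5,1]$. Put $f(x)=h(x):=(x,-x)$ for $x\leqq0$, and
$$f(x):=(-x,3x),\qquad h(x):=(-2x,5x)\qquad\text{for }x>0.$$
The points of $[-5,0]$ minimize $f_1+f_2$ and $h_1+h_2$, so they are weakly Pareto solutions of both problems. Let $x\in(0,1]$. Both $2f_1+f_2$ and $2h_1+h_2$ are the identity function, so $x\in Q_f(\xi)\cap Q_h(\xi)$ if $2\xi_1+\xi_2\geqq1$. As $y$ runs through $[-5,0]$, the quotient $(f(x)-f(y))/(x-y)$ moves continuously on the line $2\eta_1+\eta_2=1$, from a point with $\eta_2\leqq0$ to a point with $\eta_1<0$. The same holds for $h$. Hence $x\notin Q_f(\xi)\cup Q_h(\xi)$ if $2\xi_1+\xi_2<1$. Thus $Q_f(\xi)=Q_h(\xi)$ for all $\xi$, and $f=h$ on $Q_f(\frac14e)=[-5,0]$, although $f\neq h$ on $(0,1]$.
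}\end{example}

The next construction shows what a flat, or nearly flat, part of the unit sphere does to linear problems.

\begin{lemma}\label{flat}
Let $Y$ be a closed subspace of a Banach space $X$, let $p,q\in X^*$ with $\|p\|=1$, and let $\beta\in(\frac12,1]$. Assume that $(\beta,\beta)$ and $(\beta,-\beta)$ lie in the closure of $\{(p(v),q(v))\mid v\in B_Y\}$. Put
\begin{gather*}
C:=\{x\in Y\mid|q(x)|\leqq p(x)\leqq1\},\\
f:=4(1-p+q,\,-q),\qquad h:=4(q,\,1-p-q).
\end{gather*}
Then $f,h$ are $2(1-\beta)$-close on $C$. They agree on the nonempty set $Q_f(e)=Q_f(0)=\{x\in C\mid p(x)=1\}$, while $f(0)-h(0)=(4,-4)$.
\end{lemma}
\begin{proof}
We have $f_1+f_2=h_1+h_2=4(1-p)$. So the points of $C$ with $p(x)=1$ are weakly Pareto solutions of both problems, and $Q_f(\xi)=Q_h(\xi)=C$ if $\xi_1+\xi_2\geqq4$.

Let $x\in C$ with $p(x)<1$, and let $\xi\in\R^2_+$ with $\xi_1+\xi_2<4\beta$. Choose $z\in(0,1)$ such that $\xi<4\beta(1-z,z)$. There is $v\in B_Y$ with $(p(v),q(v))$ so near $\beta(1,z)$ that
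$$|q(v)|<p(v),\qquad\xi<4(p(v)-q(v),\,q(v)).$$
For small $t>0$ we have $x+tv\in C$ and $f(x+tv)+\|tv\|\xi<f(x)$. Thus $x\notin Q_f(\xi)$. Using $\beta(1,z-1)$ in place of $\beta(1,z)$, we get $x\notin Q_h(\xi)$. Since $v/p(v)\in C$ and $f-h=4(1-p)(1,-1)$, all the assertions follow. \qed
\end{proof}

\begin{theorem}\label{stable}
For a Banach space $X$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $X$ is uniformly convex.
\item For all $L\geqq1$ and $D>0$ there is $M>0$ with the following property. Let $m\geqq1$, $\varepsilon\geqq0$, and let $C\subset X$ be a nonempty closed set of diameter at most $D$. Let $f,h\colon X\to\R^m$ be generalized convex and $\varepsilon$-close on $C$, and $L$-Lipschitz on an open set containing $C$. Then
$$\sup_{x\in Q_f(e)}\|f(x)-h(x)\|_\infty\leqq\varepsilon\quad\Longrightarrow\quad\sup_{x\in C}\|f(x)-h(x)\|_\infty\leqq M\varepsilon.$$
\end{enumerate}
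\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Replacing $f,h,L,\varepsilon$ by their doubles, we may assume that $\|f-h\|_\infty\leqq\varepsilon$ on $Q_f(2e)$. Put $\alpha:=\delta(L)/4$ and $\varepsilon_0:=\alpha/(16L)$. By Remark \ref{existence}, $Q_f(2e)\neq\emptyset$, so $\|f-h\|_\infty\leqq\varepsilon+2LD$ on $C$. This settles the case $\varepsilon>\varepsilon_0$. Assume that $\varepsilon\leqq\varepsilon_0$, and put
$$t_k:=2+k\alpha,\qquad\omega_k:=\sup\{\|f(x)-h(x)\|_\infty\mid x\in C,\ s_f(x)\leqq t_k\}.$$
We claim that, if $s_f(x)>t_k$ and a weight $\lambda>0$ satisfies $\sigma_f(x,\lambda)\leqq t_k+2\alpha$, then
\begin{equation}\label{layer}
|f_\lambda(x)-h_\lambda(x)|\leqq\omega_k+32L^2D\varepsilon.
\end{equation}
Indeed, $\lambda$ is admissible for $f$ at $x$, so $\sigma_h(x,\lambda)\leqq t_k+3\alpha$ by Lemma \ref{transfer}. Let $(\varphi,\psi)$ be $(f,h)$ or $(h,f)$. If $s_f(y)>t_k$, then $s_\varphi(y)>t_k-\alpha\geqq1$. Hence $\lambda$ is admissible for $\varphi$ at every such $y$ with $\sigma_\varphi(y,\lambda)\leqq t_k+3\alpha$. Starting from $x$, we can therefore apply Lemma \ref{step} to $(\varphi,\psi)$, with a fixed $\rho$, as long as $s_f>t_k$. By \eqref{st1}, we reach a point $z$ with $s_f(z)\leqq t_k$ after finitely many steps. By \eqref{st2}, the total length of the steps is at most $2(\varphi_1(x)-\varphi_1(z))\leqq2LD$. So \eqref{st3} gives
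$$(\psi_\lambda-\varphi_\lambda)(x)\leqq\omega_k+2LD(\rho+16L\varepsilon).$$
Letting $\rho\downarrow0$, we obtain \eqref{layer}.

Now let $t_k<s_f(x)\leqq t_{k+1}$. Choose a weight $\lambda>0$ with $\sigma_f(x,\lambda)\leqq t_k+\frac32\alpha$, and put $a:=\alpha/(2L)$. For each $i\in I$, the weight $\mu:=(1-a)\lambda+ae^i$ is positive, and $\sigma_f(x,\mu)\leqq t_k+2\alpha$ by convexity. Since $ae^i=\mu-(1-a)\lambda$, applying \eqref{layer} to $\mu$ and $\lambda$ yields
$$\omega_{k+1}\leqq\frac2a\,(\omega_k+32L^2D\varepsilon).$$
We have $\omega_0\leqq\varepsilon$ and $s_f\leqq L$ on $C$. Thus $\lceil L/\alpha\rceil$ iterations give (ii).

(ii)$\Rightarrow$(i). Suppose that $X$ is not uniformly convex. Then there are $c>0$ and $u_n,w_n\in B_X$ with $\|u_n-w_n\|\geqq2c$ and $\|u_n+w_n\|\to2$. If $p_n$ is a norming functional of $u_n+w_n$, then $p_n(u_n)\to1$ and $p_n(w_n)\to1$. After rescaling, we find for each $\beta\in(\frac12,1)$ a unit functional $p$ and vectors $u,w$ such that
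$$p(u)=p(w)=1,\qquad\|u\|,\|w\|\leqq1/\beta,\qquad\|u-w\|\geqq c.$$
Define a linear functional $q$ on the plane $Y:=\mathrm{span}\{u,w\}$ by $q(u)=1$ and $q(w)=-1$. For $x\in Y$ we have $2x=p(x)(u+w)+q(x)(u-w)$, so $\|q\|\leqq6/c$. Extend $q$ to $X$ with the same norm, and apply Lemma \ref{flat}. Here $C$ is the triangle with vertices $0,u,w$, its diameter is at most $4$, and $f,h$ are affine and $(4+24/c)$-Lipschitz. So (ii) gives $4\leqq2M(1-\beta)$ with $M$ independent of $\beta$. This fails as $\beta\uparrow1$. \qed
\end{proof}

\begin{remark}{\rm
The constant $M$ depends only on $L$, $D$ and the modulus of convexity of $X$. It does not depend on the number of objectives. The second part of the proof shows that, without uniform convexity, no bound tending to zero with $\varepsilon$ is possible, even for linear problems with two objectives. The scalar estimate in \cite[Theorem 3.1]{DD} uses the values on the set of exact minimizers. The next theorem shows that these values do not suffice in our setting.
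}\end{remark}

\begin{theorem}\label{plane}
There exist a strictly convex norm on $\R^2$, a triangle $C$, and mappings $f,h\colon\R^2\to\R^2$ with convex Lipschitz components, such that $Q_f(\xi)=Q_h(\xi)$ for all $\xi\in\R^2_+$ and
$$\{x\in C\mid f(x)=h(x)\}=Q_f(0)\neq C.$$
\end{theorem}
\begin{proof}
We write $(t,y)$ for the points of the plane and $a^\pm:=\max\{\pm a,0\}$. Let $R$ be a sufficiently large number. The notation $a\approx b$ means $a=b(1+O(1/R))$, uniformly in the index $j\geqq1$.

{\em Step 1: the parameters.} Put
\begin{gather*}
\kappa_j:=1-R^{-j},\qquad a_j:=R^{-j},\qquad b_j:=(R^j+\kappa_j)^{-1},\\
\theta_j:=\frac{a_{j+1}}{a_j-a_{j+1}}=\frac1{R-1},\qquad\theta_j':=\frac{b_{j+1}}{b_j-b_{j+1}}=\frac{R^j+\kappa_j}{(R-1)(R^j+R^{-j-1})}.
\end{gather*}
Then $\theta_j'-\theta_j\approx R^{-j-1}$ and $\kappa_{j+1}-\kappa_j\approx R^{-j}$. By iteration, the recursion
\begin{equation}\label{rec}
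(2+\theta_j+\theta_j')\gamma_j=(\theta_j'-\theta_j)(\kappa_{j+1}-\kappa_j)+(\theta_j+\theta_j')\gamma_{j+1}
\end{equation}
has a bounded solution, and $\gamma_j\approx\frac12R^{-2j-1}$. Put $p_j:=a_j(\kappa_j-\gamma_j)$ and $q_j:=b_j(\kappa_j+\gamma_j)$. We have
\begin{align*}
\frac{p_j-p_{j+1}}{a_j-a_{j+1}}&=\kappa_j-\gamma_j-\theta_j\big[(\kappa_{j+1}-\kappa_j)-(\gamma_{j+1}-\gamma_j)\big],\\
\frac{q_j-q_{j+1}}{b_j-b_{j+1}}&=\kappa_j+\gamma_j-\theta_j'\big[(\kappa_{j+1}-\kappa_j)+(\gamma_{j+1}-\gamma_j)\big].
\end{align*}
By \eqref{rec}, these two numbers are equal. Call their value $c_j$. Since $1-c_j\approx R^{-j}$, the sequence $(c_j)$ is positive and increases to $1$.

{\em Step 2: the two problems.} Let
$$C:=\{(t,y)\mid t\geqq y,\ t+y\leqq-2,\ t-3y\leqq6\}.$$
This is a triangle on which $y\leqq-1$. Define $f:=(y,\varphi-y)$ and $h:=(y+\psi,-y)$, where
$$\varphi:=\sum_{k\geqq2}(a_k-a_{k+1})(t-c_ky)^+,\qquad\psi:=\sum_{k\geqq2}(b_k-b_{k+1})(t-c_ky)^+.$$
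On $C$, the numbers $t-c_ky$ increase strictly to $t-y$. Hence $\varphi,\psi$ vanish on the side $t=y$ and are positive elsewhere on $C$. The points of this side minimize $f_1+f_2$ and $h_1+h_2$, so they are weakly Pareto solutions of both problems.

Consider the invertible linear maps
$$U_j(t,y):=\big(y,\ a_jt-(1+p_j)y\big),\qquad V_j(t,y):=\big(b_jt+(1-q_j)y,\ -y\big)$$
and the cones $\Gamma_j:=U_j^{-1}(\R^2_+)$ and $\Gamma_j':=V_j^{-1}(\R^2_+)$. Then
\begin{equation}\label{cones}
\{|y|\leqq\tfrac12R^{-j}t\}\subset\Gamma_j\cup\Gamma_j'\subset\{|y|\leqq2R^{-j}t\}.
\end{equation}
Let $x=(t,y)\in C$ with $t>y$, and let $j\geqq2$ be the least index with $t>c_jy$. We have $f\geqq U_j$ and $h\geqq V_j$ on $\R^2$, with equality at $x$. If $v\in\Gamma_j\cup\Gamma_j'$ and $\tau>0$ is small, then \eqref{cones} shows that $x-\tau v$ lies in $C$ and has the same index $j$. Consequently, for any norm and any $\xi\in\R^2_+$,
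$$x\notin Q_f(\xi)\quad\Longleftrightarrow\quad\|U_j^{-1}\eta\|\,\xi<\eta\ \text{ for some }\eta\in\R^2_+.$$
The same holds for $h$ and $V_j$. In particular, $Q_f(0)$ is the side $t=y$. It remains to find a strictly convex norm such that
\begin{equation}\label{match}
\|U_j^{-1}\eta\|=\|V_j^{-1}\eta\|,\qquad\forall\eta\in\R^2_+,\ j\geqq2.
\end{equation}
A direct computation gives the first coordinates of these two vectors:
\begin{equation}\label{first}
t(U_j^{-1}\eta)=\frac{\eta_1}{b_j}+\frac{\eta_2}{a_j}-\gamma_j\eta_1,\qquad t(V_j^{-1}\eta)=\frac{\eta_1}{b_j}+\frac{\eta_2}{a_j}-\gamma_j\eta_2.
\end{equation}
We shall add to $t$ a sublinear function that cancels their difference.

{\em Step 3: a family of measures.} Put $[z,\eta]:=z_1\eta_1-z_2\eta_2$. Define linear maps $S_j,S_j'$ by
$$[S_jz,U_jv]=[z,U_{j+1}v],\qquad[S_j'z,V_jv]=[z,V_{j+1}v].$$
Explicitly, $S_jz=(z_1+m_jz_2,\,k_jz_2)$ and $S_j'z=(k_j'z_1,\,m_j'z_1+z_2)$, where
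\begin{align*}
&k_j:=a_{j+1}/a_j=1/R,&&m_j:=1+p_{j+1}-k_j(1+p_j)\approx1,\\
&k_j':=b_{j+1}/b_j\approx1/R,&&m_j':=1-q_{j+1}-k_j'(1-q_j)\approx1.
\end{align*}
Thus $\R^2_+$ is the union of three consecutive cones $S_j(\R^2_+)$, $Z_j$ and $S_j'(\R^2_+)$, where $Z_j$ is generated by $(m_j,k_j)$ and $(k_j',m_j')$. Both coordinates of
$$w_j:=\gamma_je-\gamma_{j+1}(S_j+S_j')e$$
are $\approx\gamma_j$. So $w_j$ is interior to $Z_j$, and it is the midpoint of a segment joining the two boundary rays of $Z_j$. Let $\nu_j$ be the uniform probability measure on this segment. With $\#$ denoting the image measure, put
$$\mu_j:=\sum_{n\geqq j}\ \sum_{P_i\in\{S_i,S_i'\},\ j\leqq i<n}(P_j\cdots P_{n-1})_\#\nu_n,$$
where the term $n=j$ is $\nu_j$. These are measures on $\R^2_+$, and
\begin{equation}\label{measures}
\mu_j=\nu_j+(S_j)_\#\mu_{j+1}+(S_j')_\#\mu_{j+1},\qquad\int z\,d\mu_j(z)=\gamma_je.
\end{equation}
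For the second identity, note that the series of first moments telescopes by the definition of $w_n$. Its remainder is $O(3^n\gamma_n)$, since the matrices $S_i+S_i'$ have row sums at most $3$.

Each $P_i$ has determinant in $(0,2/R]$ and satisfies $\|P_iz\|_1\geqq\frac12\|z\|_1$ on $\R^2_+$. Hence $P_1\cdots P_n(\R^2_+)$ meets the line $z_1+z_2=1$ in a segment of length $O((8/R)^n)$. Every ray of $\R^2_+$ either lies in some cone $P_1\cdots P_{n-1}(Z_n)$ or lies, for each $n$, in some cone $P_1\cdots P_n(\R^2_+)$. The latter cone contains $P_1\cdots P_n(Z_{n+1})$. So the cones $P_1\cdots P_{n-1}(Z_n)$ have dense union, and $\mu_1$ gives positive mass to every nonempty open subcone of $\R^2_+$.

{\em Step 4: the norm.} Define the sublinear function
$$E(v):=\int[z,U_1v]^+\,d\mu_1(z)+\int[z,V_1v]^-\,d\mu_1(z).$$
By \eqref{measures}, $0\leqq E(t,y)\leqq O(R^{-3})(|t|+|y|)$. We claim that
\begin{equation}\label{E}
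E(v)=\int[z,U_jv]^+d\mu_j(z)\ \text{ on }\Gamma_j,\qquad E(v)=\int[z,V_jv]^-d\mu_j(z)\ \text{ on }\Gamma_j'.
\end{equation}
For $j=1$ this holds because, for $z\geqq0$, we have $[z,V_1v]\geqq0$ on $\Gamma_1$ and $[z,U_1v]\leqq0$ on $\Gamma_1'$. Assume \eqref{E} for $j$. Let $v\in\Gamma_{j+1}$ and $\eta:=U_jv$. Then $U_{j+1}v=(\eta_1,k_j\eta_2-m_j\eta_1)\geqq0$. Hence $v\in\Gamma_j$, and $[z,\eta]\leqq0$ for $z\in Z_j\cup S_j'(\R^2_+)$. Only the term $(S_j)_\#\mu_{j+1}$ of \eqref{measures} contributes to $E(v)$, which gives the first formula for $j+1$. If $v\in\Gamma_{j+1}'$ and $\eta:=V_jv$, then $V_{j+1}v=(k_j'\eta_1-m_j'\eta_2,\eta_2)\geqq0$. Hence $v\in\Gamma_j'$ and $[z,\eta]\geqq0$ on $S_j(\R^2_+)\cup Z_j$, which gives the second formula.

From \eqref{measures} and \eqref{E}, for $\eta\in\R^2_+$,
$$E(U_j^{-1}\eta)-E(V_j^{-1}\eta)=\int[z,\eta]\,d\mu_j(z)=\gamma_j(\eta_1-\eta_2).$$
By \eqref{first}, $t+E$ takes the same value at $U_j^{-1}\eta$ and $V_j^{-1}\eta$. For $v=(t,y)$, put
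$$|v|_0:=\big(t^2/4+16R^2y^2\big)^{1/2},\qquad\|v\|:=\max\{t+E(v),\ -t+E(-v),\ |v|_0\}.$$
This is a norm. By \eqref{cones}, it equals $t+E$ on $\Gamma_j\cup\Gamma_j'$ for $j\geqq2$. So \eqref{match} holds.

Suppose that the unit sphere contains a segment. Then one of the three functions in the maximum equals $1$ on a subsegment. It cannot be the Euclidean norm $|\cdot|_0$, so by symmetry we may assume that it is $t+E$. If $v\neq0$ and $|y|\geqq|t|/(2R)$, then
$$|v|_0\geqq4R|y|\geqq|t|+2R|y|>t+E(v).$$
If $v\neq0$ and $|y|\leqq-t/(2R)$, then $t+E(v)<0$. Thus, by \eqref{cones}, a further subsegment $[v,v']$ lies in $\Gamma_1$ or in $\Gamma_1'$. In the first case, $U_1v$ and $U_1v'$ are linearly independent vectors of $\R^2_+$. So $[z,U_1v]$ and $[z,U_1v']$ have strictly opposite signs for all $z$ in a nonempty open subcone of $\R^2_+$. This subcone has positive $\mu_1$-measure, so $E$ is not affine on $[v,v']$, a contradiction. The second case is the same with $V_1$. Hence the norm is strictly convex. \qed
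\end{proof}

\begin{remark}{\rm
The norm in Theorem \ref{plane} is built for the example. We do not know whether such a pair of convex problems exists for a Hilbert norm.
}\end{remark}

\section{Applications}\label{sec4}

\subsection{Polyhedral vector optimization problems}

We call \eqref{VP} {\em polyhedral} if $C$ is defined by finitely many continuous affine inequalities and each $f_i$ is the maximum of finitely many continuous affine functions. For these problems, we can describe the spaces in which the values on the weakly Pareto set suffice.

\begin{proposition}\label{poly}
For a Banach space $X$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item The dual norm is G\^ateaux differentiable on $X^*\setminus\{0\}$.
\item Whenever two polyhedral problems with the same feasible set $C\subset X$ satisfy $Q_f(\xi)=Q_h(\xi)$ for all $\xi>0$ and $f=h$ on $Q_f(0)\neq\emptyset$, one has $f=h$ on $C$.
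\end{enumerate}
\end{proposition}
\begin{proof}
(i)$\Rightarrow$(ii). Let $Y$ be the common kernel of the finitely many linear functionals occurring in $C$, $f$ and $h$. Both problems factor through the quotient map $\pi\colon X\to X/Y$. This map does not increase norms, and every vector of $X/Y$ has preimages whose norms are arbitrarily near its own. Since the definition of $Q_f(\xi)$ involves strict inequalities, $Q_f(\xi)$ and $Q_h(\xi)$ are the preimages under $\pi$ of the corresponding sets in $X/Y$. The dual of $X/Y$ is a subspace of $X^*$, so it is smooth. We may therefore assume that $X$ is finite-dimensional and uniformly convex.

The cone $T(x;C)$ and the functions $f_i^\circ(x;\cdot)$ depend only on which affine functions are active at $x$. Hence $s_f$ takes finitely many values, and $Q_f(te)=Q_f(0)$ for small $t>0$. Moreover, $Q_h(0)=Q_f(0)\neq\emptyset$. Remark \ref{existence} and Theorem \ref{exact} give $f=h$ on $C$.

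(ii)$\Rightarrow$(i). If (i) fails, there are $p,q\in X^*$ with $\|p\|=1$ such that $t\mapsto\|p+tq\|$ has distinct one-sided derivatives at $0$. Replacing $q$ by a linear combination of $p$ and $q$, we may assume that they are $-1$ and $1$. The closure of $\{(p(v),q(v))\mid v\in B_X\}$ has support function $(a,b)\mapsto\|ap+bq\|$. It therefore contains the subdifferential of this function at $(1,0)$, which is $\{1\}\times[-1,1]$. Lemma \ref{flat}, with $Y=X$ and $\beta=1$, contradicts (ii). \qed
\end{proof}

\begin{remark}{\rm
The relation between smoothness of $X^*$ and strict convexity of the quotients of $X$ is classical; see \cite{Klee}. The counterexample in the proof also violates the conclusion of Theorem \ref{exact}, with $\xi^0=e$. Consequently, that conclusion holds in a finite-dimensional space if and only if the norm is strictly convex. It holds in an $L^p$ space of dimension at least two if and only if $1<p<\infty$.
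}\end{remark}

\subsection{Smooth vector optimization problems in Hilbert spaces}

For unconstrained smooth problems with a thin weakly Pareto set, no values of the objective need to be prescribed.

\begin{proposition}\label{hilbert}
Let $X$ be a Hilbert space and $C=X$. Let $f,h$ be continuously differentiable and generalized convex on $X$, with all components bounded from below. Assume that $Q_f(0)$ has empty interior. Then $Q_f(\xi)=Q_h(\xi)$ for all $\xi>0$ if and only if $f-h$ is constant.
\end{proposition}
\begin{proof}
Adding a constant does not change the sets $Q_f(\xi)$. Conversely, suppose that the sets agree, and fix $x\notin Q_f(0)$. Multiplying $f$ and $h$ by the same positive number, we may assume that $s_f(x)=s_h(x)\geqq1$. Let $L\geqq1$ be a Lipschitz constant of both around $x$. If $\lambda$ is admissible for $f$ at $x$, then Lemma \ref{transfer} shows that it is admissible for $h$, and a second application gives
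$$\|\nabla f_\lambda(x)\|^2=\sigma_f(x,\lambda)^2=\sigma_h(x,\lambda)^2=\|\nabla h_\lambda(x)\|^2.$$
The outer terms are quadratic forms in $\lambda$ that agree on a nonempty open subset of $\Delta$. So they agree on $\R^m$. Thus $\|\nabla f_i\|=\|\nabla h_i\|$ on the dense set $X\setminus Q_f(0)$, and hence on $X$. By Lemma \ref{basic}(iii), $f_i$ and $h_i$ have the same finite global slope $G$.

The conclusion now follows from the scalar theorem of \cite{TZ} (see also \cite{DLS}). We include the argument for this case. Assume that $\inf f_i=\inf h_i=0$, and fix $x_0\in X$ and $\theta\in(0,1)$. Obtain $x_{k+1}$ from $x_k$ by applying Lemma \ref{ekeland} to $f_i$ with $c=\theta G(x_k)$, and put $x_{k+1}:=x_k$ if $G(x_k)=0$. With $r_k:=G(x_k)\|x_{k+1}-x_k\|$, we have
$$G(x_{k+1})\leqq\theta G(x_k),\qquad\theta\sum_{k}r_k\leqq f_i(x_0).$$
Hence $G(x_k)\|x_k-x_0\|\leqq\sum_{j<k}\theta^{k-j}r_j\to0$. For every $z\in X$ we have $h_i(x_k)\leqq h_i(z)+G(x_k)\|x_k-z\|$, so $h_i(x_k)\to0$. It follows that $h_i(x_0)\leqq\sum_kr_k\leqq f_i(x_0)/\theta$. Letting $\theta\uparrow1$ and exchanging $f$ and $h$, we get $f_i=h_i$. \qed
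\end{proof}

\begin{remark}{\rm
The assumption on $Q_f(0)$ holds if $\dim X\geqq m$ and the functions $f_i$ are strongly convex and of class $C^2$. Indeed, $Q_f(0)$ then consists of the minimizers of the functions $f_\lambda$, $\lambda\in\Delta$. By the implicit function theorem, it is a Lipschitz image of the $(m-1)$-dimensional simplex.
}\end{remark}

\end{document}
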